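\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tcolorbox}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtcolorbox{propbox}{colback=gray!5,colframe=gray!70!black}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\clip}{clip}

\title{On the Long-Run Consequences of Hidden Biases\\ in Group-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) with AdamW is known to put spurious gradients on shared prefixes, to be nearly insensitive to the reward scale, and to overshoot its clipping range. These facts concern the updates on one group and do not say what is eventually learned. For a prefix with its own softmax logits, we derive an exact drift law for the whole stochastic run, with clipping, momentum, repeated updates and any constant learning rate. The sign of the drift decides which tokens the policy can converge to. It follows that: (i) AdamW amplifies the prefix bias by $1/\epsilon$, so that lengths of 500 versus 501 tokens can make GRPO converge almost surely to a token with 10\% success rather than one with 90\%; (ii) multiplying all rewards by any factor above one can move the almost sure limit from the best policy to the worst; and (iii) with uniform weights and small $\epsilon$, comparisons of success odds are still distorted by a worst-case factor of at least $G-1$ for groups of size $G$, whatever the momentum and clipping range. We also give a closed-form correction that removes overshoot and restores almost sure convergence to the optimum for tabular policies.
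\end{abstract}

\section{Introduction}

Group-based methods such as GRPO \citep{shao}, Dr.~GRPO \citep{liu} and DAPO \citep{yu} are standard tools for post-training language models. They compare several completions of one prompt and feed a clipped surrogate to AdamW \citep{kingma,losh}.

\citet{fontana} placed these methods in one formulation and proved three properties. Their Proposition~1 shows that a shared prefix receives a gradient proportional to a weighted sum of advantages $\mathcal W_{\rm agg}$. Their Proposition~2 shows that the update is invariant to reward scaling while Adam's $\epsilon$ is negligible. Their Proposition~3 shows that momentum keeps moving the parameters after clipping. These results leave open whether the effects accumulate or average out, which of them dominates, and whether any of them changes the final policy.

We answer these questions with a single formula (Eq.~\ref{eq:Lambda}), which combines $\mathcal W_{\rm agg}$, $\epsilon$ and the total overshoot. Our main results, Propositions~\ref{p:drift} and~\ref{p:crit}, show that it is the exact long-run drift of the logits and that its sign determines which tokens can be limits of training. We then strengthen each of the three properties to a statement about that limit: (i) a prefix bias of order $\epsilon$ overrides every reward gap; (ii) scale invariance can fail for the limit even when all nonzero weighted advantages are far above $\epsilon$; and (iii) for uniform weights and small $\epsilon$, overshoot acts through one explicit constant, and no value of it ranks tokens correctly when $G\ge3$. Finally, for tabular policies, we supply the optimizer correction that \citet{fontana} left to future work.

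\section{Related Work}

\citet{liu} identified length bias, and \citet{park} the entropy bias of clipping. \citet{decugis} and \citet{wang} relate the net advantage of a group to the direction of entropy drift. \citet{schwab} shows that the expected length-normalized update can decrease the return at a given policy, and does not treat adaptive optimizers. In our counterexample the expected gradient increases the return at \emph{every} policy, and training still converges to the worst one.

\citet{reddi} showed that Adam can fail because it underweights rare large gradients. The work closest to our mechanism is that of \citet{kar}, who shows that adaptive normalization shifts the fixed point of a rare token in a supervised softmax layer; \citet{han} study the role of $\epsilon$ in that layer. There the data fix the arrival rate of a token. Here the policy controls it, so a token can be lost permanently. \citet{kim} use the total displacement caused by one isolated gradient, and split Adam's first moment into the contributions of separate observations. Our burst response extends their quantity to a clipped inner loop.

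Plain stochastic policy gradient converges almost surely to the optimum at any constant learning rate \citep{mei,robertson}. We adapt the elimination argument of \citet{mei} to analyze our correction. To our knowledge, no earlier result characterizes the limits of sampled GRPO under Adam.

\section{Unified Formulation of the Dynamics}
\label{s:setup}

Training proceeds in rounds $n=0,1,\dots$. Each round samples $G\ge2$ independent completions $o_i$, forms $A_i=r_i-\frac1G\sum_jr_j$, and takes $\mu\ge1$ optimizer steps on
\[
\sum_{i,t}\alpha_{i,t}\min\big(s_{i,t}A_i,\ \clip(s_{i,t},1-\varepsilon_{\rm low},1+\varepsilon_{\rm up})A_i\big).
\]
Here $s_{i,t}$ is the token-level importance ratio, $\varepsilon_{\rm low},\varepsilon_{\rm up}>0$, and the weights $\alpha_{i,t}\ge0$ stay fixed during the round. This covers the losses of GRPO, Dr.~GRPO and DAPO. As in the overshoot calculation of \citet{fontana}, the regularizer and the weight decay are zero.

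\paragraph{One prefix.}
Fix a prefix whose next-token law is $\pi_\theta=\operatorname{softmax}(\theta)$, where $\theta\in\mathbb R^K$ is used at this prefix only. The rest of the model is arbitrary and may be trained at the same time. Write $\theta(n)$, $\pi(n)$ and $\F_n$ for the logits, probabilities and history at the start of round $n$, and put $\E_n=\E[\,\cdot\mid\F_n]$.

If $o_i$ passes through the prefix, let $y_i$ be its next token and $z_i=\alpha_{i,t}A_i$ the weighted advantage of that token. Otherwise let $z_i=0$ and let $y_i$ be an unused independent draw. Thus, given $\F_n$, the $y_i$ are i.i.d.\ with law $\pi(n)$. The gradient in $\theta$ is
\begin{equation}
g=\sum_{i=1}^Gz_i\,\chi(z_i,s_i)\,(\be_{y_i}-\pi_\theta),\qquad s_i=\frac{\pi_\theta(y_i)}{\pi_{y_i}(n)},
\label{eq:grad}
\end{equation}
where $\be_b$ is a unit vector. The gate $\chi(z,s)$ is $0$ if $z>0$ and $s>1+\varepsilon_{\rm up}$, or if $z<0$ and $s<1-\varepsilon_{\rm low}$. Otherwise $\chi(z,s)=s$.

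Starting from $m_0=v_0=0$, the optimizer performs, coordinatewise,
\begin{equation}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad
\theta\leftarrow\theta+\frac{\xi\hat m_t}{\sqrt{\hat v_t}+\epsilon},
\label{eq:adam}
\end{equation}
with $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. The moments carry over between rounds. We allow any $\xi,\epsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$, and set
\[
\rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad d=\frac{1-\beta_1}{(1-\rho)\sqrt{1-\beta_2}}.
\]

\paragraph{Burst response.}
Given a block of scalar gradients $\bg=(g_1,\dots,g_\mu)$, let $m_j[\bg]$ and $v_j[\bg]$ be the moments produced from a zero state by $\bg$ followed by zeros. Define
\[
x_j=\xi\sum_{l=1}^j\frac{m_l[\bg]}{\sqrt{v_l[\bg]}+\epsilon},\qquad F(\bg)=\lim_{j\to\infty}x_j .
\]
For $z\in\mathbb R$, build the block $\bg[z]$ recursively by $x_0=0$ and $g_j=z\chi(z,e^{2x_{j-1}})$, and put $D(z)=F(\bg[z])$. This is the total movement of a rare token's logit after one sample with weighted advantage $z$, including all overshoot. The factor $2$ appears because the dominant logit moves equally far in the opposite direction.

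\paragraph{Standing assumptions.}
The $z_i$ lie in a finite set $Z$, as they do for the three losses above when there are finitely many rewards and lengths. There are also \emph{no ties}: for $z\in Z$ and $j<\mu$, the number $e^{2x_j}$ is not a clipping threshold. Since $x_j$ is monotone and follows the unclipped recursion until it crosses a threshold, this excludes only finitely many values of each threshold. It excludes none when $\mu=1$.

\section{Long-Run Drift of the Logits}

Fix a token $a$ and let $p_n=1-\pi_a(n)$. When $p_n$ is small, two kinds of groups matter: those in which every completion uses $a$, and those in which exactly one deviates. Let $\mathbf a=(a,\dots,a)$, and let $\mathbf a^{i\to b}$ have its $i$-th entry replaced by $b$. For $b\ne a$, define
\begin{equation}
\Lambda_{b|a}(n)=-\frac{\mu\xi}{\epsilon}\,w_a(n)+\sum_{i=1}^G\E_n\big[D(z_i)\mid y=\mathbf a^{i\to b}\big],
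\qquad w_a(n)=\E_n\Big[\sum_iz_i\ \Big|\ y=\mathbf a\Big].
\label{eq:Lambda}
\end{equation}
The quantity $w_a$ is the mean on-policy value of $\mathcal W_{\rm agg}$. To treat all coordinates together, set
\[
u_b(n)=\pi_b(n),\quad \Delta_b(n)=\pi_b(n)\Lambda_{b|a}(n)\quad(b\ne a),\qquad
u_a(n)=p_n,\quad \Delta_a(n)=-\sum_{b\ne a}\Delta_b(n).
\]

\begin{propbox}
\begin{proposition}[Drift law]
\label{p:drift}
For every $\eta>0$ there is $C_\eta$, depending only on $\eta,K,G,Z$ and the hyperparameters, with the following property. For each $n_0$ there is a random $L\ge0$ with $\PP(L>\lambda\mid\F_{n_0})\le C_\eta e^{-\lambda/C_\eta}$ such that, for all $N\ge n_0$ and all tokens $b$,
\[
\Big|\theta_b(N)-\theta_b(n_0)-\sum_{n=n_0}^{N-1}\Delta_b(n)\Big|\le L+\sum_{n=n_0}^{N-1}u_b(n)\,(\eta+C_\eta p_n).
\]
\end{proposition}
\end{propbox}

The error for each rare token is measured against its own cumulative probability. The law therefore applies even to tokens that are much rarer than the others. It is proved in Appendices~\ref{a:tools} and~\ref{a:drift}, and it yields the following criterion.

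\begin{propbox}
\begin{proposition}[Possible limits]
\label{p:crit}
Suppose that, for each $b\ne a$, $\Lambda_{b|a}(n)$ has a fixed sign and $|\Lambda_{b|a}(n)|\ge c_0$ for all $n$, where $c_0>0$ is a constant.
\begin{enumerate}
\item[(i)] If all the signs are negative, $a$ is \emph{attracting}. There are $c,C>0$ such that, for every $n_0$, with probability at least $1-Cp_{n_0}^{\,c}$ given $\F_{n_0}$, we have $\pi_a(n)\to1$ and $\sum_{n<N}p_n=O(\log N)$.
\item[(ii)] If some sign is positive, $a$ is \emph{repelling}: $\PP(\pi_a(n)\to1)=0$ from every initialization.
\end{enumerate}
\end{proposition}
\end{propbox}

Our examples use a simple environment that we call a \emph{fork}. The prefix is the prompt, and each first token $b$ is followed by a continuation drawn from a fixed law with finitely many lengths. The reward is $r_+>0$ with probability $q_b\in(0,1)$ and is $0$ otherwise. The weights are fixed positive functions of the group's rewards and lengths, with $z=0$ when all rewards agree. In a fork, $\Lambda_{b|a}$ does not depend on $n$, so Proposition~\ref{p:crit} is necessary and sufficient whenever the drifts are nonzero. With two tokens, it determines the global behavior.

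\begin{propbox}
\begin{proposition}[Two tokens]
\label{p:two}
Consider a fork with tokens $0,1$, nonzero $\Lambda_{1|0}$ and $\Lambda_{0|1}$, and any initialization. If some token is attracting, the policy converges almost surely to an attracting token, and each attracting token has positive probability of being the limit. Otherwise $\liminf\pi_1(n)=0$ and $\limsup\pi_1(n)=1$ almost surely.
\end{proposition}
\end{propbox}

Both propositions are proved in Appendix~\ref{a:limits}.

\section{Amplification of the Prefix Bias}

The two terms of Eq.~\ref{eq:Lambda} have very different gains. Information about a rare token arrives in large gradients, which Adam normalizes. The prefix bias arrives in small gradients between these bursts, when the denominator has decayed to about $\epsilon$.

To see the consequence, fix $q\in(0,1/2)$ and a length $\ell$. The \emph{crossed fork} is the following instance.
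\begin{center}
\begin{tabular}{cccc}
\hline
First token & Success probability & Length if correct & Length if wrong\\
\hline
$0$ & $q$ & $\ell$ & $\ell+1$\\
$1$ & $1-q$ & $\ell+1$ & $\ell$\\
\hline
\end{tabular}
\end{center}

\begin{propbox}
\begin{proposition}
\label{p:prefix}
(i) In the general setting of Section~\ref{s:setup}, let $c>0$. If $w_a(n)\ge\epsilon Gd+c$ for all $n$, then $a$ is attracting, whatever the other tokens earn. If $w_a(n)\le-\epsilon Gd-c$ for all $n$, then $a$ is repelling.

(ii) Take the crossed fork with the GRPO weights $\alpha_{i,t}=1/(G|o_i|\sigma(r))$, where $\sigma(r)^2=\frac1G\sum_iA_i^2$. Suppose that
\[
\ell(1-2q)>q\qquad\text{and}\qquad\epsilon Gd\,\ell(\ell+1)<2(1-1/G)\,q(1-q).
\]
Then, from every initialization and for every $\xi$, $\mu$ and tie-free clipping range, AdamW converges almost surely to the worse token $0$. Plain stochastic gradient ascent, with $\mu=1$ and any constant learning rate, converges almost surely to token $1$.
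\end{proposition}
\end{propbox}

For $(\beta_1,\beta_2)=(0.9,0.95)$ we have $d<5.84$. With $\epsilon=10^{-8}$, $G=8$, $q=0.1$ and $\ell=500$, the left side of the second condition is below $0.118$ and the right side is $0.1575$. A length difference of $0.2\%$ thus outweighs a success gap of 80 percentage points. The proof is in Appendix~\ref{a:conseq}.

\section{Long-Run Effects of AdamW}

\paragraph{Reward Scaling.}
Scaling every $z_i$ by $\phi$ is equivalent to dividing $\epsilon$ by $\phi$. When the nonzero $|z_i|$ are far above $\epsilon$, this barely changes $D$, in line with Proposition~2 of \citet{fontana}. The first term of Eq.~\ref{eq:Lambda}, however, is linear in $\phi$.

\begin{propbox}
\begin{proposition}
\label{p:scale}
Let $\mu=1$ and $\alpha_{i,t}=1/(G|o_i|)$. Fix the optimizer hyperparameters, $q\in(0,1/2)$, $\phi>1$ and $M>0$. There are $\ell$ and $r_+$ such that, in the crossed fork, every nonzero $|z_i|$ exceeds $M\epsilon$ and the following holds from every initialization. Training with rewards $r_i$ converges almost surely to the better token, while training with rewards $\phi r_i$ converges almost surely to the worse one.
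\end{proposition}
\end{propbox}

This does not contradict the earlier result, which requires $\sqrt{\hat v_t}\gg\epsilon$. Large advantages cannot guarantee that condition, because $\hat v_t$ decays between bursts as the policy concentrates.

\paragraph{Adam Overshoot.}
Suppose now that all completions in a group have the same weight, as in Dr.~GRPO and DAPO. In a fork this gives $w_a=0$, so only the burst response remains. Let $D_+=D(1)$ and $D_-=-D(-1)$, computed with $\epsilon=0$, and assume that these two recursions have no ties. If $T\le\mu$ is the last step with a nonzero gradient in the relevant recursion, each later step is $\rho$ times the preceding one. Hence
\begin{equation}
D_\pm=|x_T|+\frac{\rho}{1-\rho}\,|x_T-x_{T-1}|.
\label{eq:over}
\end{equation}
The second term is the sum of the geometric overshoot found by \citet{fontana}. Put
\[
\kappa=\frac{D_-}{D_+},\qquad \Gamma(q)=\frac{\sum_{j=0}^{G-2}(1-q)^j}{\sum_{j=0}^{G-2}q^j}.
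\]

\begin{propbox}
\begin{proposition}
\label{p:odds}
Fix a fork with any number of tokens and equal weights within each group. For all sufficiently small $\epsilon>0$, token $a$ is attracting if
\begin{equation}
\frac{q_b}{1-q_b}<\kappa\,\Gamma(q_a)\,\frac{q_a}{1-q_a}\qquad\text{for all }b\ne a,
\label{eq:odds}
\end{equation}
and it is repelling if the reverse strict inequality holds for some $b\ne a$. The worst-case distortion of this comparison is
\[
\sup_{0<q<1}\max\Big\{\kappa\Gamma(q),\frac1{\kappa\Gamma(q)}\Big\}=(G-1)\max\{\kappa,1/\kappa\}\ge G-1 .
\]
\end{proposition}
\end{propbox}

The learning rate, both moment coefficients, the clipping range and $\mu$ enter only through $\kappa$. A correct ranking would require $\kappa\Gamma\equiv1$, which no tuning achieves for $G\ge3$. For instance, $\mu=1$ gives $\kappa=1$, and with $G=16$ a token with 10\% success is then attracting against a rival with 44\%.

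For $G=2$ we have $\Gamma\equiv1$, which isolates the inner loop. Take $\mu=2$, $(\beta_1,\beta_2)=(0.9,0.95)$, $\varepsilon_{\rm low}=\varepsilon_{\rm up}=0.2$ and $\xi=\sqrt{0.05}$. Then $\kappa\approx1.427$. Removing clipping gives $\kappa\approx0.995$, and setting $\beta_1=0$ instead gives $\kappa=1$. With $(q_0,q_1)=(0.5,0.58)$ and small $\epsilon$, either of these modified algorithms converges almost surely to the better token. Momentum and clipping together converge to the worse token with positive probability. Appendix~\ref{a:conseq} contains this calculation and the proofs of Propositions~\ref{p:scale} and~\ref{p:odds}.

\paragraph{A Closed-Form Correction.}
Since tuning $\kappa$ cannot remove the distortion, we tie the optimizer to an accumulator of unbiased gradients. Consider a tabular softmax policy on a finite tree of prefixes, with a fixed bounded reward law at each leaf. Let $\theta$ now collect all its logits. Set $\psi(0)=\theta(0)$ and, after sampling round $n$, set
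\[
\psi(n+1)=\psi(n)+P_n\,\frac1G\sum_iA_i\nabla\log\pi_{\theta(n)}(o_i).
\]
Here $P_n$ is any $\F_n$-measurable diagonal matrix with entries in a fixed compact subinterval of $(0,\infty)$. One choice is the Adam preconditioner of the previous round, a delay in the spirit of \citet{zhou}. Choose a slack $M\ge0$ and let $\delta=\frac12\min\{\log(1+\varepsilon_{\rm up}),-\log(1-\varepsilon_{\rm low})\}$. After every inner step, apply, coordinatewise,
\begin{equation}
\theta\leftarrow\clip\Big(\clip\big(\theta,\ \psi(n+1)-M,\ \psi(n+1)+M\big),\ \theta(n)-\delta,\ \theta(n)+\delta\Big).
\label{eq:fix}
\end{equation}

\begin{propbox}
\begin{proposition}
\label{p:fix}
Suppose that the leaves have distinct mean rewards. With Eq.~\ref{eq:fix}, for any weights, $\mu$, optimizer hyperparameters and initialization, every token ratio stays in $[1-\varepsilon_{\rm low},1+\varepsilon_{\rm up}]$ at every step, and the policy converges almost surely to the best leaf.
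\end{proposition}
\end{propbox}

AdamW runs unchanged while it stays inside both boxes. As in error feedback \citep{karim}, progress that the trust region blocks remains stored in $\psi$. The proof is in Appendix~\ref{a:fix}.

\section{Conclusion}

The prefix bias, the reward scale and the overshoot combine into one drift, whose sign decides which tokens training can converge to. Each of the three can change the final policy. The prefix bias has gain $\mu\xi/\epsilon$, while the response to a rare token's reward is bounded independently of $\epsilon$. For this reason, even an expected gradient that points uphill everywhere does not guarantee that GRPO with AdamW learns the better token.

\section*{Limitations}

The one-step identities of \citet{fontana} hold for any parameterization, whereas our results require the prefix to have its own logits. With shared parameters, other contexts may keep $\hat v_t$ from decaying. We do not treat positive weight decay, KL regularization, zero drift or clipping ties, and the global classification covers two tokens only. The counterexamples use reward noise that training cannot remove. Our constants deteriorate as $\epsilon\to0$, and reaching an attracting token may take very long when $\xi$ is small. We report no experiments.

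\appendix

\section{Additivity of Adam Across Rounds}
\label{a:tools}

In Appendices~\ref{a:tools} and~\ref{a:drift}, the constants in $C$ and $O(\cdot)$ depend only on $K,G,Z$ and the hyperparameters. Put $\gamma=\sqrt{\beta_2}>\beta_1$, and let $\|\cdot\|$ be the maximum norm. Round $n$ consists of steps $n\mu+1,\dots,n\mu+\mu$.

\subsection{Basic bounds}

For $l\le t$ we have $v_t\ge(1-\beta_2)\beta_2^{t-l}g_l^2$. Hence $g_l$ contributes at most $(1-\beta_1)\rho^{t-l}/\sqrt{1-\beta_2}$ to $|m_t|/(\sqrt{v_t}+\epsilon)$. Summing over $l$, each step of Eq.~\ref{eq:adam} moves a logit by at most $S=\xi d/(1-\beta_1)$. Within a round, every probability therefore changes by a factor of at most $e^{2\mu S}$. In particular, all entries of Eq.~\ref{eq:grad} are bounded by a constant $B$. Summing the same estimate over $t$ and over $l\le\mu$ gives
\begin{equation}
|F(\bg)|\le\mu\xi d .
\label{eq:Dbound}
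\end{equation}

Next, $m_j[\cdot]$ is linear, $\sqrt{v_j[\cdot]}$ is a seminorm, and
\begin{equation}
|m_j[\bg]|,\ \sqrt{v_j[\bg]}\le\gamma^{j-\mu}\|\bg\|,\qquad \sum_{j\ge1}m_j[\bg]=\sum_{j\le\mu}g_j .
\label{eq:decay}
\end{equation}
Since $r\mapsto1/(r+\epsilon)$ is $\epsilon^{-2}$-Lipschitz on $[0,\infty)$, it follows that $F$ is Lipschitz on bounded sets and that
\begin{equation}
|F(\bg)|\le C\|\bg\|,\qquad \Big|F(\bg)-\frac\xi\epsilon\sum_{j\le\mu}g_j\Big|\le C\|\bg\|^2 .
\label{eq:lin}
\end{equation}
The function $F$ is also odd.

\subsection{Decomposition of the displacement}

\begin{lemma}
\label{l:add}
Let one coordinate receive the block $\bg^{(n)}$ in round $n$, with $\|\bg^{(n)}\|\le B$. For all $N\ge n_0$,
\[
\Big|\theta(N)-\theta(n_0)-\sum_{n_0\le n<N}F(\bg^{(n)})\Big|\le C+C\sum_{n_0\le k<n<N}\gamma^{n-k}\|\bg^{(k)}\|\,\|\bg^{(n)}\| .
\]
\end{lemma}

\begin{proof}
We have $|\hat m_t-m_t|\le B\gamma^t$ and $|\sqrt{\hat v_t}-\sqrt{v_t}|\le B\gamma^t$. For $t>n_0\mu$, deleting the rounds before $n_0$ changes $m_t$ and $\sqrt{v_t}$ by at most $B\gamma^{t-n_0\mu}$. We may therefore drop both the bias correction and these rounds at a total cost of $O(1)$.

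Now $m_t=\sum_nm_t^{(n)}$ and $v_t=\sum_nv_t^{(n)}$, summed over $n_0\le n<N$. Here $m_t^{(n)}=m_{t-n\mu}[\bg^{(n)}]$ and $v_t^{(n)}=v_{t-n\mu}[\bg^{(n)}]$, and both are zero for $t\le n\mu$. By subadditivity of the square root,
\[
\Big|\frac{m_t}{\sqrt{v_t}+\epsilon}-\sum_n\frac{m^{(n)}_t}{\sqrt{v^{(n)}_t}+\epsilon}\Big|\le\frac1{\epsilon^2}\sum_{n}\sum_{k\ne n}|m_t^{(n)}|\sqrt{v_t^{(k)}} .
\]
Sum over $t\le N\mu$. By Eq.~\ref{eq:decay}, a pair $k<n$ contributes at most $C\gamma^{n-k}\|\bg^{(k)}\|\|\bg^{(n)}\|$. Completing the series that define the $F(\bg^{(n)})$ costs at most $\frac\xi\epsilon\sum_{n<N}\sum_{t>N\mu}|m_t^{(n)}|=O(1)$.
\end{proof}

\subsection{A time-uniform concentration bound}

The next lemma is a form of the exponential supermartingale argument of \citet{freedman}.

\begin{lemma}
\label{l:mart}
Let $X_n$ be $\F_{n+1}$-measurable and let $u_n\ge0$ be $\F_n$-measurable. Suppose that $|X_n|\le C_0$ and $\E_n|X_n|\le C_0u_n$, where $C_0\ge1$. For $\eta\in(0,1]$, the variable
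\[
L=\sup_{N\ge n_0}\Big(\Big|\sum_{n_0\le n<N}(X_n-\E_nX_n)\Big|-\eta\sum_{n_0\le n<N}u_n\Big)
\]
satisfies $\PP(L>\lambda\mid\F_{n_0})\le2e^{-\eta\lambda/(2C_0^2)}$.
\end{lemma}

\begin{proof}
Let $Y_n=X_n-\E_nX_n$ and $t=\eta/(2C_0^2)$. Then $|tY_n|\le1$ and $\E_nY_n^2\le C_0^2u_n$. Hence $\E_ne^{\pm tY_n}\le1+t^2C_0^2u_n\le e^{t\eta u_n}$. Apply the maximal inequality to the two nonnegative supermartingales $\exp\big(t\sum(\pm Y_n-\eta u_n)\big)$.
\end{proof}

\section{Derivation of the Drift Law}
\label{a:drift}

Let $\bg_b^{(n)}$ be the block of coordinate $b$ in round $n$, and define
\[
h_b(n)=\|\bg_b^{(n)}\|,\qquad h(n)=\max_bh_b(n),\qquad H_n=\sum_{k<n}\gamma^{n-k}h(k),\qquad \Xi_n=p_n+H_n+\gamma^n .
\]
The variable $H_n$ is bounded and $\F_n$-measurable. By Eq.~\ref{eq:decay}, every coordinate enters round $n$ with $|m|,\sqrt v\le CH_n$. For $b\ne a$, Eq.~\ref{eq:grad} gives $h_b(n)\le C(\pi_b(n)+\mathbf 1\{b\text{ occurs in }y\})$. The coordinates of $g$ sum to zero, so for every $b$, including $a$,
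\begin{equation}
\E_nh_b(n)\le Cu_b(n),\qquad \E_nh(n)\le Cp_n .
\label{eq:h}
\end{equation}

\subsection{Expected response to one round}

\begin{lemma}
\label{l:round}
For every token $b$, $\ |\E_nF(\bg_b^{(n)})-\Delta_b(n)|\le Cu_b(n)\,\Xi_n$.
\end{lemma}

\begin{proof}
Both terms are $O(u_b(n))$, so we may assume that $\Xi_n$ is below a small fixed constant. We omit the index $n$. Throughout the round, $\|\be_a-\pi_\theta\|=O(p)$. In the three cases below, $b$ denotes a token other than $a$.

\emph{Case 1: $y=\mathbf a$.} This has probability $1-O(p)$. All ratios are $1+O(p)$, so nothing is clipped. All gradients are $O(p)$ and the incoming first moments are $O(H)$, so each logit moves by $O(\Xi)$ during the round. Thus $\pi_\theta(b)=\pi_b(1+O(\Xi))$. With $W=\sum_iz_i$, each entry of $\bg_b$ is $-W\pi_b+O(\pi_b\Xi)$, and each entry of $\bg_a$ is $Wp+O(p\Xi)$. Eq.~\ref{eq:lin} gives
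\[
F(\bg_b)=-\frac{\mu\xi}\epsilon W\pi_b+O(\pi_b\Xi),\qquad F(\bg_a)=\frac{\mu\xi}\epsilon Wp+O(p\Xi).
\]

\emph{Case 2: $y=\mathbf a^{i\to b}$.} This has probability $\pi_b(1-O(p))$. The gradient is $z_i\chi(z_i,s_i)(\be_b-\be_a)+O(p)$. If $\vartheta$ is the change in the logits since the start of the round, then
\[
s_i=e^{\vartheta_b-\vartheta_a}\,\pi_\theta(a)/\pi_a=e^{\vartheta_b-\vartheta_a}(1+O(p)).
\]
Let $g_j,x_j$ be the recursion that defines $D(z_i)$. We claim that, after $j$ inner steps, $\vartheta_b=x_j+O(\Xi)$ and $\vartheta_a=-x_j+O(\Xi)$. This holds for $j=0$.

Suppose that it holds for $j-1$. Then $s_i=e^{2x_{j-1}}+O(\Xi)$. Since $Z$ is finite and there are no ties, $s_i$ and $e^{2x_{j-1}}$ lie on the same side of each threshold when $\Xi$ is small. The gradients of $b$ and $a$ at step $j$ are therefore $\pm g_j+O(\Xi)$. Their first moments are $\pm m_j[\bg[z_i]]+O(\Xi)$. By the triangle inequality, the square roots of their second moments are $\sqrt{v_j[\bg[z_i]]}+O(\Xi)$. Bias correction adds $O(\gamma^n)$. The update is Lipschitz in these quantities, which proves the claim for $j$.

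Consequently $\bg_b=\bg[z_i]+O(\Xi)$ and $\bg_a=-\bg[z_i]+O(\Xi)$, so
\[
F(\bg_b)=D(z_i)+O(\Xi),\qquad F(\bg_a)=-D(z_i)+O(\Xi).
\]

\emph{Case 3: all other outcomes.} Consider coordinate $b$. Outcomes containing $b$ and a second entry other than $a$ have probability $O(\pi_bp)$, and $F=O(1)$ on them. Outcomes $y\ne\mathbf a$ that do not contain $b$ have probability $O(p)$, and $F=O(\pi_b)$ on them. For coordinate $a$, outcomes with at least two deviations have probability $O(p^2)$.

Adding the three cases gives the terms of Eq.~\ref{eq:Lambda} with the stated error.
\end{proof}

\subsection{Proof of Proposition~\ref{p:drift}}

Fix $b$, $\eta'\in(0,1]$ and an integer $T\ge1$. Unless indicated otherwise, sums run over $[n_0,N)$. Apply Lemma~\ref{l:mart} to $F(\bg_b^{(n)})$ with weights $u_b(n)$ and parameter $\eta'$. Apply it also to $h_b(n)H_n$ with weights $u_b(n)H_n$ and parameter $1$. Its hypotheses hold by Eqs.~\ref{eq:lin} and~\ref{eq:h}. Together with Lemmas~\ref{l:add} and~\ref{l:round}, this yields
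\begin{equation}
\Big|\theta_b(N)-\theta_b(n_0)-\sum_n\Delta_b(n)\Big|\le C(1+L_1)+\sum_nu_b(n)\,(\eta'+Cp_n+CH_n),
\label{eq:pre}
\end{equation}
where $L_1$ has an exponential tail given $\F_{n_0}$.

It remains to remove $H_n$. We have $H_n\le C\gamma^T+\sum_{n-T\le k<n}h(k)$, with $k\ge0$. For these $k$, $u_b(n)\le e^{2\mu ST}u_b(k)$. At most $T^2$ of the pairs $(k,n)$ have $k<n_0\le n$. Therefore
\[
\sum_nu_b(n)H_n\le C\gamma^T\sum_nu_b(n)+CT^2+Te^{2\mu ST}\sum_ku_b(k)h(k).
\]
Lemma~\ref{l:mart}, applied to $u_b(k)h(k)$ with weights $u_b(k)p_k$, bounds the last sum by $L_2+C\sum_ku_b(k)p_k$. Here $L_2$ also has an exponential tail. Substitute into Eq.~\ref{eq:pre}, and choose $\eta'$ and $T$ so that $\eta'+C\gamma^T\le\eta$. Finally, let $L$ be the sum, over the $K$ tokens, of the terms that do not depend on $N$. \qed

\section{Attracting and Repelling Tokens}
\label{a:limits}

\subsection{Proof of Proposition~\ref{p:crit}}

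Use Proposition~\ref{p:drift} with $\eta=c_0/4$. Put $\bar p=\min\{1/2,\,c_0/(4C_\eta)\}$ and $\tau_b(N)=\sum_{n_0\le n<N}u_b(n)$.

\emph{(i)} We may assume $p_{n_0}\le1/2$. Let $\Omega_n=p_n/(1-p_n)=\sum_{b\ne a}e^{\theta_b(n)-\theta_a(n)}$. By the tail bound on $L$, the event $\Omega_{n_0}e^{2L}\le\bar p$ has conditional probability at least $1-Cp_{n_0}^{\,c}$. Work on this event. If $p_n\le\bar p$ for $n_0\le n<N$, then
\[
\theta_b(N)-\theta_b(n_0)\le L\quad(b\ne a),\qquad \theta_a(N)-\theta_a(n_0)\ge\tfrac{c_0}2\tau_a(N)-L .
\]
Hence $p_N\le\Omega_N\le\bar p\,e^{-c_0\tau_a(N)/2}$, and by induction this holds for all $N$. It gives $p_N\to0$ if $\tau_a\to\infty$. Otherwise $p_N$ is summable and again tends to zero. The same inequality shows that $e^{c_0\tau_a(N)/2}$ has bounded increments, so $\tau_a(N)=O(\log N)$.

\emph{(ii)} Take $n_0=0$, and consider a path with $L<\infty$ and $p_n\to0$. The $O(1)$ terms below may depend on the path. Let $\mathcal B_+$ and $\mathcal B_-$ be the sets of tokens with positive and negative drift. Since $p_n\le\bar p$ eventually,
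\begin{gather*}
\theta_b\ge\tfrac{c_0}2\tau_b-O(1)\quad(b\in\mathcal B_+),\qquad
\theta_b\le O(1)-\tfrac{c_0}2\tau_b\quad(b\in\mathcal B_-),\\
\theta_a\le O(1)-\tfrac{c_0}2\sum_{b\in\mathcal B_+}\tau_b+C\sum_{b\in\mathcal B_-}\tau_b .
\end{gather*}
Proposition~\ref{p:drift} also gives $\|\theta\|\le O(1)+C\tau_a$. As $p_n\to0$ requires unbounded logits, $\tau_a=\sum_{b\ne a}\tau_b\to\infty$.

Fix $b_+\in\mathcal B_+$; its logit is bounded below. For $b\in\mathcal B_-$, either $\tau_b$ is bounded, or $\theta_b\to-\infty$ and so $\pi_b(n)/p_n\le\pi_b(n)/\pi_{b_+}(n)\to0$. In both cases $\tau_b=o(\tau_a)$. It follows that $\theta_a\to-\infty$ and $\pi_{b_+}/\pi_a\to\infty$, which contradicts $p_n\to0$. \qed

\subsection{Proof of Proposition~\ref{p:two}}

Let $X_n=\theta_1(n)-\theta_0(n)$. We first show that, for any $R,R'$, whenever $|X_n|\le R$, the process exceeds $R'$ within a fixed number of rounds with conditional probability bounded below.

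Call a round \emph{favorable} if both tokens occur, all completions starting with $1$ succeed, and all others fail. In such a round, every summand in coordinate $1$ of Eq.~\ref{eq:grad} is nonnegative. At the first inner step their sum is at least $z_{\min}=\min\{|z|:z\in Z\setminus\{0\}\}$. During $k$ consecutive favorable rounds, the inherited first moment decays geometrically and moves $\theta_1$ by $O(1)$ in total. The remainder of the first moment is nonnegative and moves $\theta_1$ up by at least $k\xi(1-\beta_1)z_{\min}/(B+\epsilon)$. The logit $\theta_0$ moves by the opposite amount, so a fixed $k$ suffices. During these rounds $|X|\le R+2\mu Sk$, so each is favorable with probability bounded below. By symmetry, the same statement holds for falling below $-R'$.

Let $\mathcal E=\{|X_n|\to\infty\}$. Since the increments are bounded, $\mathcal E$ is the event of converging to a token. Suppose that some token is attracting. The preceding paragraph and Proposition~\ref{p:crit}(i) show that each attracting token is the limit with positive probability, and that $\PP(\mathcal E\mid\F_n)\ge c_R>0$ whenever $|X_n|\le R$. By L\'evy's zero--one law, $\PP(\mathcal E\mid\F_n)\to0$ almost surely outside $\mathcal E$. But outside $\mathcal E$ we have $|X_n|\le R$ infinitely often for some $R$. Thus $\PP(\mathcal E)=1$, and Proposition~\ref{p:crit}(ii) excludes a repelling limit.

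If both tokens are repelling, then $\PP(\mathcal E)=0$, so some bounded interval is almost surely visited infinitely often. L\'evy's law, applied to $\{\sup_nX_n>R'\}$ and $\{\inf_nX_n<-R'\}$, shows that both events have probability one for every $R'$. \qed

\section{Prefix Bias, Reward Magnitude and Overshoot}
\label{a:conseq}

For a group with $k$ successes, write $\sigma^2=\frac kG(1-\frac kG)$. In a fork, given $y=\mathbf a^{i\to b}$,
\begin{equation}
\PP(z_i>0)=q_b(1-q_a^{G-1}),\qquad \PP(z_i<0)=(1-q_b)\big(1-(1-q_a)^{G-1}\big).
\label{eq:signs}
\end{equation}

\subsection{Proof of Proposition~\ref{p:prefix}}

By Eq.~\ref{eq:Dbound}, $|\Lambda_{b|a}+\mu\xi w_a/\epsilon|\le G\mu\xi d$. Part (i) follows from Proposition~\ref{p:crit}.

For (ii), the numbers $A_i/(G\sigma(r))$ sum to $\sigma$ over the successes and to $-\sigma$ over the failures. Hence $w_0=-w_1=\E\sigma/(\ell(\ell+1))$, with $k\sim\mathrm{Bin}(G,q)$. Since $\sigma\le1/2$, we have $\E\sigma\ge2\E\sigma^2=2(1-1/G)q(1-q)$, so $w_0>\epsilon Gd$. Token $0$ is therefore attracting and token $1$ is repelling, and Proposition~\ref{p:two} applies.

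For plain gradient ascent, let $J=\pi_0q+\pi_1(1-q)$, and let $\tilde g$ be coordinate $1$ of the on-policy gradient. Conditioning on the rewards and using Bayes' rule for each $y_i$ gives
\[
\E_n\tilde g=\frac{\E_n\sigma}{J(1-J)}\Big(\frac{1-q}{\ell+1}-\frac q\ell\Big)\pi_0\pi_1\ge c\,\pi_0\pi_1,\qquad \E_n|\tilde g|\le C\pi_0\pi_1 .
\]
If $\sum_n\pi_0\pi_1$ were finite, Lemma~\ref{l:mart} would make the logits bounded, which forces that sum to diverge. So the sum is almost surely infinite. Lemma~\ref{l:mart} with small $\eta$ then gives $\theta_1-\theta_0\to\infty$. \qed

\subsection{Proof of Proposition~\ref{p:scale}}

Set $r_+=\zeta\epsilon\ell(\ell+1)$ with $\zeta>0$, and let $V=(1-1/G)q(1-q)$. Then
\[
w_0=-w_1=\frac{r_+\E\sigma^2}{\ell(\ell+1)}=\zeta\epsilon V,
\]
and every nonzero $|z_i|$ is at least $\zeta\epsilon\ell/G^2$. For $\mu=1$,
\[
D(z)=\xi\sum_{j\ge0}\frac{(1-\beta_1)\beta_1^jz}{\sqrt{(1-\beta_2)\beta_2^j}\,|z|+\epsilon},
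\]
which tends to $\pm\xi d$ as $z\to\pm\infty$. Let $Y=(1-q)(1-q^{G-1})-q(1-(1-q)^{G-1})$, which is positive because $q<1/2$. By Eq.~\ref{eq:signs}, as $\ell\to\infty$,
\[
\Lambda_{1|0}\to\xi(GdY-\zeta V),\qquad \Lambda_{0|1}\to-\xi(GdY-\zeta V).
\]
Choose $\zeta$ with $\zeta<GdY/V<\phi\zeta$, and then take $\ell$ large. Only token $1$ is attracting for $\zeta$, and only token $0$ is attracting for $\phi\zeta$. Proposition~\ref{p:two} completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:odds}}

Equal weights give $\sum_iz_i=0$. For $z\ne0$, the values $x_j$ at $\epsilon=0$ depend only on the sign of $z$. Since $v_j>0$ and there are no ties, the first $\mu$ steps are continuous at $\epsilon=0$, and they have no ties for small $\epsilon$. The later steps are dominated by $C\rho^j$ uniformly in $\epsilon$. Hence, as $\epsilon\to0$, $D(z)$ tends to $D_+$ for $z>0$ and to $-D_-$ for $z<0$. By Eq.~\ref{eq:signs},
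\[
\frac{\Lambda_{b|a}}G\to D_+\,q_b(1-q_a)\sum_{j=0}^{G-2}q_a^j-D_-\,(1-q_b)\,q_a\sum_{j=0}^{G-2}(1-q_a)^j .
\]
This limit is negative exactly under the inequality in Eq.~\ref{eq:odds}, and positive under the reverse inequality. Proposition~\ref{p:crit} gives the first claim. The function $\Gamma$ is nonincreasing, with $\Gamma(0^+)=G-1$ and $\Gamma(1^-)=1/(G-1)$, which gives the second. \qed

\paragraph{The overshoot example.}
Here $x_1=\pm0.1$. If the second gradient is $s$ times the first, Eq.~\ref{eq:over} gives the total displacement $0.1f(s)/(1-\rho)$, where
\[
f(s)=1-\rho+\frac{\beta_1+s}{\sqrt{\beta_2+s^2}},\qquad f(0)=1,\quad f(e^{-0.2})\approx1.427,\quad f(e^{0.2})\approx1.434 .
\]
Since $e^{0.2}>1.2$ and $e^{-0.2}>0.8$, only the upward burst is clipped, so $\kappa=f(e^{-0.2})$. Without clipping, $\kappa=f(e^{-0.2})/f(e^{0.2})$. With $\beta_1=0$ we have $x_1=\pm1$, both bursts are clipped, and $\kappa=1$. The odds ratio of the two tokens is $0.58/0.42\approx1.381$. Token $1$ is thus attracting in all three cases, and token $0$ only in the first. Proposition~\ref{p:two} gives the stated limits.

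\section{Convergence of the Corrected Update}
\label{a:fix}

We prove Proposition~\ref{p:fix}. Within a round each logit moves by at most $\delta$, so each token log-probability moves by at most $2\delta$. This proves the claim about ratios.

\paragraph{Tracking.}
Eq.~\ref{eq:fix} gives, coordinatewise,
\[
\min\{\theta(n)+\delta,\ \psi(n+1)-M\}\le\theta(n+1)\le\max\{\theta(n)-\delta,\ \psi(n+1)+M\}.
\]
Hence, if a coordinate of $\psi$ is bounded above, is bounded below, or tends to $+\infty$, the same holds for that coordinate of $\theta$.

\paragraph{Drift of the accumulator.}
Fix an internal node. Let $\nu_n$ be the probability of reaching it in round $n$, and let $Q_b(n)$ be the expected reward after choosing $b$ there. Put $U_b(n)=\nu_n\pi_b(1-\pi_b)$. The score of this logit has mean zero and mean absolute value $2U_b$. The increment $X_n$ of $\psi_b$ is therefore bounded and satisfies
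\[
\E_n|X_n|\le CU_b(n),\qquad \E_nX_n=(1-1/G)\,P_{n,b}\,\nu_n\pi_b\sum_{b'}\pi_{b'}(Q_b-Q_{b'}).
\]
By Lemma~\ref{l:mart} and tracking, the following hold almost surely.
\begin{enumerate}
\item[(a)] If $\sum_nU_b<\infty$, then $\theta_b$ is bounded.
\item[(b)] If eventually $\E_nX_n\le-cU_b$ up to a summable term, then $\theta_b$ is bounded above.
\item[(c)] If eventually $\E_nX_n\ge cU_b$, then $\theta_b$ is bounded below. If also $\sum_nU_b=\infty$, then $\theta_b\to\infty$.
\end{enumerate}

\paragraph{Induction over the tree.}
We show that, almost surely on $\{\sum_n\nu_n=\infty\}$, the expected reward from a node converges to the largest leaf mean below it. This is immediate for leaves, and a node with one child inherits it from that child. Consider a node with at least two children, and assume the claim for each of them.

Let $\mathcal S=\{b:\sum_n\nu_n\pi_b=\infty\}$, which is nonempty. By induction, the $Q_b$ with $b\in\mathcal S$ converge to distinct limits. Let $b_0\in\mathcal S$ have the smallest limit. Eventually
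\[
\sum_{b'}\pi_{b'}(Q_{b_0}-Q_{b'})\le-c(1-\pi_{b_0})+C\sum_{b'\notin\mathcal S}\pi_{b'},
\]
so $\theta_{b_0}$ is bounded above by (b). For any $b\notin\mathcal S$, the logit $\theta_b$ is bounded by (a). Then $\pi_b/\pi_{b_0}$ is bounded away from zero, which puts $b$ in $\mathcal S$. Thus $\mathcal S$ contains every child.

Let $b_*$ have the largest limit. By (c), $\theta_{b_*}$ is bounded below, so $\pi_{b_*}/\pi_{b_0}$ is bounded away from zero. Also $1-\pi_{b_*}\ge\pi_{b_0}$. Since $x(1-x)\ge\frac12\min\{x,1-x\}$ on $[0,1]$, we obtain $\sum_nU_{b_*}=\infty$. Hence $\theta_{b_*}\to\infty$.

Finally, take the tokens $b\ne b_*$ in increasing order of their limits. Suppose that $\pi_{b'}/\pi_{b_*}\to0$ for all $b'$ worse than $b$. Since $\pi_{b_*}\le1-\pi_b$, eventually
\[
\sum_{b'}\pi_{b'}(Q_b-Q_{b'})\le-c(1-\pi_b)+o(\pi_{b_*})\le-\tfrac c2(1-\pi_b).
\]
By (b), $\theta_b$ is bounded above, so $\pi_b/\pi_{b_*}\to0$. Therefore $\pi_{b_*}\to1$, which completes the induction.

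At the root $\nu_n=1$, so the expected reward converges almost surely to the largest leaf mean. Since the leaf means are distinct, the policy concentrates on the best leaf. \qed

\end{document}
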